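\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cS}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\qm}{q_{\min}}
\newcommand{\Hor}{H_{\gamma,\epsilon}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Doubly-Asynchronous Value Iteration:\\ A Short Proof of Convergence and of Its Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-asynchronous value iteration (DAVI) is a planning method that updates one sampled state at a time, using a few sampled actions and one remembered action. Tian, Young and Sutton proved that it converges almost surely, and at a near-geometric rate with high probability. We give a short, self-contained proof of both theorems, with the same hypotheses and constants. A classical invariant, which the original analysis deduces from monotonicity of the iterates, is preserved by a single update and gives monotonicity in one line. Both theorems then follow from one estimate on a fixed window of iterations. The same approach shows that the logarithmic factor in the known complexity bound can be replaced by an additive term, and an example shows that this term is needed. This answers a question left open in the original paper.
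\end{abstract}

\section{Introduction}
Value iteration (VI) solves a discounted Markov decision process by repeating the back-up
\begin{align}
 v(s)\leftarrow\max_{a\in\A}L^v(s,a),\qquad
 L^v(s,a)\doteq r(s,a)+\gamma\sum_{s'\in\cS}p(s'|s,a)v(s').\label{eq:vi}
\end{align}
Asynchronous VI performs this back-up at one state per iteration, but it still examines every action. \citet{tian} introduced \emph{doubly-asynchronous value iteration} (DAVI), in which the maximum runs only over $m$ sampled actions and the best action found so far. Their main results are that DAVI converges to the optimal value function with probability one, and that it does so at a near-geometric rate with probability $1-\delta$.

Other methods also maximize over part of the action space. \citet{zeng} maximize incrementally in a parallel algorithm that uses a generative model. \citet{fourati} and \citet{dai} analyze back-ups over a fresh random set of actions, whose fixed point depends on the sampling distribution. The remembered action makes DAVI closer to asynchronous policy iteration \citep{williams,neuro}. It also causes the one difficulty in the analysis: a back-up that omits the optimal action must be shown not to undo earlier progress.

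\citet{tian} show this by a strong induction over the history of the run, with cases according to when the current state was last updated. They then identify the limit of the iterates using a boundedness lemma, a comparison with VI from above, and a comparison with policy evaluation from below along a sequence of random times. A union bound over fixed intervals finally gives the rate.

Our proof has two short lemmas. Lemma~\ref{lem:inv} examines a single update and shows at once that the values increase, that they stay below the optimum, and that the stored policy achieves them. Lemma~\ref{lem:window} bounds the probability that the error fails to contract in a fixed window. Letting the window grow gives convergence (Theorem~\ref{thm:conv}), and using $l$ windows gives the rate (Theorem~\ref{thm:rate}). The rest of the paper is not needed for these two theorems. Theorem~\ref{thm:geo} improves the complexity bound, and the appendices treat arbitrary initial values and a lower bound.

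The closest earlier work supplies ingredients that we do not claim. The invariant $v\le T_\pi v$ underlies the convergence proof for asynchronous policy iteration in \citet[Proposition~2.5]{neuro}; see also \citet{williams}. It is also the monotonicity technique of \citet{sidford}. \citet{tian} establish it for DAVI in the proof of their Corollary~1, but as a consequence of their monotonicity lemma. The count of missed states in fixed windows is theirs as well. Our simplification is to prove the invariant first and to let the window estimate carry both theorems, so that the other steps listed above can be dropped.

\section{Background}
Let $(\cS,\A,r,p,\gamma)$ be a Markov decision process with $S$ states, $A$ actions, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. Vectors are compared entrywise, and $\norm{\cdot}$ is the maximum norm. A policy $\pi:\cS\to\A$ has reward vector $r_\pi$, transition matrix $P_\pi$ and value $v_\pi\doteq\sum_{j\ge0}\gamma^jP_\pi^jr_\pi$. Put
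\[
 T_\pi v\doteq r_\pi+\gamma P_\pi v,\qquad\text{so that}\qquad T_\pi v(s)=L^v(s,\pi(s)).
\]
The map $T_\pi$ is monotone because $P_\pi$ has nonnegative entries. The series for $v_\pi$ shows that $T_\pi v_\pi=v_\pi$ and that $T_\pi^kv\to v_\pi$ for every $v$.

Let $v^*(s)\doteq\max_\pi v_\pi(s)$. It is standard that one policy $\pi^*$ satisfies $v_{\pi^*}=v^*$, and that $v^*(s)=\max_aL^{v^*}(s,a)$ \citep[Section~6.2]{puterman}. The second fact is used only in Appendix~\ref{app:any}. We fix $\pi^*$ throughout. A policy $\pi$ is \emph{$\epsilon$-optimal} when $v_\pi\ge v^*-\epsilon\one$.

\section{Value iteration with sampled states and actions}
DAVI starts from a vector $v_0\in\R^S$ and a policy $\pi_0$. Iteration $n=0,1,\dots$ draws a state $s_n$ and a set $\A_n$ of $m$ actions from a fixed joint distribution, independently of the past. It then sets
\begin{align}
 v_{n+1}(s_n)=\max_{a\in\A_n\cup\{\pi_n(s_n)\}}L^{v_n}(s_n,a)\label{eq:davi}
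\end{align}
and stores a maximizing action as $\pi_{n+1}(s_n)$. The values and actions at other states are unchanged. \citet{tian} keep the stored action in case of a tie, but the tie-breaking rule plays no role below. Asynchronous VI is the case $m=A$.

\section{Convergence}\label{sec:conv}
We first fix notation and state the initial conditions of \citet{tian}. We write $e_n\doteq v^*-v_n$ for the error.

\begin{definition}[$\qm$ and hits]
Let $\tilde q(s,a)\doteq\Prob(s_n=s,\ a\in\A_n)$ and $\qm\doteq\min_{s,a}\tilde q(s,a)$. Iteration $n$ \emph{hits} state $s$ if $s_n=s$ and $\pi^*(s)\in\A_n$.
\end{definition}

At a hit, \eqref{eq:davi} gives $v_{n+1}(s)\ge T_{\pi^*}v_n(s)$. Subtracting this from $v^*(s)=T_{\pi^*}v^*(s)$ yields
\begin{align}
 e_{n+1}(s)\le\gamma(P_{\pi^*}e_n)(s)\qquad\text{whenever iteration $n$ hits $s$.}\label{eq:hit}
\end{align}

\begin{assumption}[Initialization]\label{as:init}
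One of the following holds: (i) $v_0=0$; (ii) $v_0=-c\one$ with $c>0$; (iii) $v_0\le T_{\pi_0}v_0$.
\end{assumption}

Cases (i) and (ii) are contained in (iii), since $T_{\pi_0}(-c\one)\ge-\gamma c\one\ge-c\one$ for $c\ge0$.

\begin{lemma}[Invariant]\label{lem:inv}
Under Assumption~\ref{as:init}, every run satisfies $v_n\le v_{n+1}$ and $v_n\le v_{\pi_n}\le v^*$ for all $n$. In particular, $0\le e_{n+1}\le e_n$.
\end{lemma}
\begin{proof}
Suppose that $v_n\le T_{\pi_n}v_n$, as is true for $n=0$. Then
\begin{align}
 v_n\;\le\;v_{n+1}\;\le\;T_{\pi_{n+1}}v_n\;\le\;T_{\pi_{n+1}}v_{n+1}.\label{eq:chain}
\end{align}
At $s_n$, the first inequality holds because $\pi_n(s_n)$ is a candidate in \eqref{eq:davi}, and the second is an equality. At any other state, the first is an equality and the second is the supposition. The third follows from the first. By induction, \eqref{eq:chain} and $v_n\le T_{\pi_n}v_n$ hold for all $n$. Iterating the latter gives $v_n\le T_{\pi_n}^kv_n\to v_{\pi_n}\le v^*$.
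\end{proof}

\begin{lemma}[One window]\label{lem:window}
Under Assumption~\ref{as:init}, for all $n\ge0$ and $N\ge1$,
\[
 \Prob\bigl(\norm{e_{n+N}}>\gamma\norm{e_n}\bigr)\le S(1-\qm)^N.
\]
\end{lemma}
\begin{proof}
If $s$ is hit at an iteration $t\in\{n,\dots,n+N-1\}$, then Lemma~\ref{lem:inv} and \eqref{eq:hit} give
\[
 0\le e_{n+N}(s)\le e_{t+1}(s)\le\gamma\norm{e_t}\le\gamma\norm{e_n}.
\]
So the event requires one of the $S$ states to be missed by all $N$ iterations. For a given state, this has probability at most $(1-\qm)^N$.
\end{proof}

\begin{theorem}[Convergence; Theorem 1 of \citealp{tian}]\label{thm:conv}
If $\qm>0$ and Assumption~\ref{as:init} holds, then $v_n\to v^*$ with probability one.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inv}, $\norm{e_n}$ decreases to a limit $D\ge0$. Letting $N\to\infty$ in Lemma~\ref{lem:window} shows that, almost surely, $D\le\gamma\norm{e_n}$ for every $n$. Hence $D\le\gamma D$, and $D=0$.
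\end{proof}

\paragraph{Remark.} \citet{tian} also extend Theorem~\ref{thm:conv} to arbitrary $v_0$, where the iterates need not be monotone. We prove this extension in Appendix~\ref{app:any}.

\section{Convergence rate}
The rate needs no further preparation.

\begin{theorem}[Convergence rate; Theorem 2 of \citealp{tian}]\label{thm:rate}
Suppose that $\qm>0$ and Assumption~\ref{as:init} holds. Let $\delta\in(0,1)$, let $l\ge1$ be an integer, and put
\begin{align}
 N\doteq\left\lceil\ln\left(\frac{Sl}{\delta}\right)\Big/\ln\left(\frac1{1-\qm}\right)\right\rceil,\label{eq:N}
\end{align}
read as $N=1$ if $\qm=1$. Then, with probability at least $1-\delta$,
\[
 \norm{v^*-v_n}\le\gamma^l\norm{v^*-v_0}\qquad\text{for all }n\ge lN.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:window}, the inequalities $\norm{e_{(j+1)N}}\le\gamma\norm{e_{jN}}$ for $0\le j<l$ all hold, except with probability at most $lS(1-\qm)^N\le\delta$. They give $\norm{e_n}\le\norm{e_{lN}}\le\gamma^l\norm{e_0}$ for all $n\ge lN$.
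\end{proof}

This completes the proof of the two main theorems. So far we have bounded the average in \eqref{eq:hit} by a maximum. Keeping the average removes the windows altogether, and with them the logarithm paid for each contraction. For $\epsilon\in(0,\norm{e_0})$, define the horizon
\[
 \Hor\doteq\frac1{1-\gamma}\ln\frac{\norm{v^*-v_0}}{\epsilon}.
\]

\begin{theorem}[Geometric tail bound]\label{thm:geo}
Under Assumption~\ref{as:init}, for all $\epsilon\in(0,\norm{e_0})$ and $n\ge0$,
\[
 \Prob\bigl(\norm{v^*-v_n}\ge\epsilon\bigr)\le S\exp\left(\Hor-\tfrac12n\qm\right).
\]
\end{theorem}
\begin{proof}
Let $k\doteq1/(1-\gamma)\ge1$. Since $\gamma\le\exp(\gamma-1)$, we have $\gamma^k\le\frac12$. Put $M_n\doteq\max_s\E[e_n(s)^k]$. Fix a state $s$. Iteration $n$ hits $s$ with probability $q_s\ge\qm$, independently of $e_n$. At a hit, \eqref{eq:hit} and Jensen's inequality give
\[
 e_{n+1}(s)^k\le\tfrac12\sum_{s'}P_{\pi^*}(s,s')\,e_n(s')^k.
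\]
Otherwise $e_{n+1}(s)^k\le e_n(s)^k$, by Lemma~\ref{lem:inv}. Therefore
\[
 \E[e_{n+1}(s)^k]\le\tfrac12q_sM_n+(1-q_s)M_n\le(1-\tfrac12\qm)M_n,
\]
and so $M_n\le\exp(-\frac12n\qm)\norm{e_0}^k$. Markov's inequality at each state gives $\Prob(\norm{e_n}\ge\epsilon)\le SM_n/\epsilon^k$. Finally, $(\norm{e_0}/\epsilon)^k=\exp(\Hor)$.
\end{proof}

\begin{corollary}[Computational complexity]\label{cor:cost}
Suppose that $\qm>0$ and Assumption~\ref{as:init} holds. Let $\epsilon\in(0,\norm{e_0})$ and $\delta\in(0,1)$. Let $\tau$ be either of
\[
 \tau_1\doteq lN,\qquad
 \tau_2\doteq\left\lceil\frac2{\qm}\left(\Hor+\ln\frac S\delta\right)\right\rceil,
\]
where $l=\lceil\Hor\rceil$ and $N$ is given by \eqref{eq:N}. Then $\pi_\tau$ is $\epsilon$-optimal with probability at least $1-\delta$, and computing it takes $O(mS\tau)$ elementary operations.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:inv} gives $v^*-v_{\pi_\tau}\le e_\tau$, so it suffices that $\norm{e_\tau}\le\epsilon$. For $\tau_1$, apply Theorem~\ref{thm:rate} and $\gamma^l\le\exp(-(1-\gamma)l)\le\epsilon/\norm{e_0}$. For $\tau_2$, apply Theorem~\ref{thm:geo}. Each iteration evaluates at most $m+1$ look-ahead values, at a cost of $O(S)$ each.
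\end{proof}

\paragraph{Remark.} The choice $\tau_1$ is Corollary~1 of \citet{tian}, which is written there without the ceilings. Some rounding is needed, because the unrounded expression is not positive when $S\Hor\le\delta$.

\medskip
Table~\ref{tab:cost} compares the two choices under uniform sampling, where $\qm=m/(SA)$. Both bounds apply to Asynchronous VI by taking $m=A$. \citet{tian} asked whether the factor $\ln(S\Hor)$ in their bound is necessary. Corollary~\ref{cor:cost} shows that no such factor needs to multiply the horizon. Appendix~\ref{app:lower} shows that the additive term $\ln(S/\delta)/\qm$ in $\tau_2$ cannot be improved by more than a constant factor.

\begin{table}[ht]
\centering
\caption{Cost of an $\epsilon$-optimal policy under uniform sampling, for $\Hor\ge1$ and $\delta\le\frac12$}\label{tab:cost}
\medskip
\begin{tabular}{lll}
\toprule
Iterations & Elementary operations & Reference\\
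\midrule
$\tau_1$ & $O\bigl(S^2A\,\Hor\ln(S\Hor/\delta)\bigr)$ & \citet{tian}\\
$\tau_2$ & $O\bigl(S^2A\,(\Hor+\ln(S/\delta))\bigr)$ & This paper\\
\bottomrule
\end{tabular}
\end{table}

The method of Theorem~\ref{thm:geo} also has precedents. One-step bounds in expectation are the usual tool for randomized Gauss--Seidel iterations \citep[see, e.g.,][]{frommer}. Replacing the maximum norm by an $\ell_k$ norm with large $k$ is familiar from stochastic approximation \citep{chen}.

\section{Conclusion}
Because the stored action competes in every back-up, DAVI preserves the inequality $v_n\le T_{\pi_n}v_n$. No update can then increase the error, and each hit brings the error at one state down to at most $\gamma$ times the maximum error. These two facts give both convergence theorems of \citet{tian}, and a moment estimate sharpens their complexity bound. Our rates, like theirs, rely on the initial condition. We have not determined how fast DAVI converges without it.

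\appendix
\section*{Supplementary material}

\section{Convergence from any initialization}\label{app:any}
This section removes Assumption~\ref{as:init} from Theorem~\ref{thm:conv}. The idea is to wait for a lucky run of samples that leaves the iterates in a region they cannot exit. It comes from \citet{williams} and was applied to DAVI by \citet{tian}. We obtain all the required estimates from one inequality.

\begin{theorem}[Convergence from any initialization]
If $\qm>0$, then $v_n\to v^*$ with probability one for every $v_0$ and $\pi_0$.
\end{theorem}
\begin{proof}
Define the gap $g(s,a)\doteq v^*(s)-L^{v^*}(s,a)\ge0$, which vanishes for $a=\pi^*(s)$. Let $\Delta$ be the smallest positive gap, or $\infty$ if there is none. In terms of errors, \eqref{eq:davi} reads
\[
 e_{n+1}(s_n)=\min_{a\in\A_n\cup\{\pi_n(s_n)\}}\Bigl\{g(s_n,a)+\gamma\sum_{s'}p(s'|s_n,a)e_n(s')\Bigr\},
\]
with the minimum attained at $\pi_{n+1}(s_n)$. By induction, $\norm{e_n}\le B\doteq\max\{\norm{e_0},(\max g)/(1-\gamma)\}$ for all $n$. Call an iteration \emph{good} if one of its candidate actions has gap zero. At a good iteration,
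\[
 g(s_n,\pi_{n+1}(s_n))-\gamma\norm{e_n}\;\le\;e_{n+1}(s_n)\;\le\;\gamma\norm{e_n}.
\]
This has two consequences.
\begin{enumerate}
\item[(a)] We have $|e_{n+1}(s_n)|\le\gamma\norm{e_n}$. So a good iteration does not increase the norm of the error, and a run of good iterations that updates every state multiplies it by at most $\gamma$.
\item[(b)] If also $2\gamma\norm{e_n}<\Delta$, then the stored action $\pi_{n+1}(s_n)$ has gap zero.
\end{enumerate}

Choose an integer $K\ge1$ with $2\gamma^KB<\Delta$, and split time into blocks of $KS$ iterations. Independently, and with probability at least $\qm^{KS}$, each block consists of $K$ passes that hit all the states in a fixed order. Almost surely some block does. All its iterations are good, so (a) gives $\norm{e_n}\le\gamma^{K-1}B$ throughout its last pass. By (b), at the end of the block every stored action has gap zero, and $2\gamma\norm{e_n}<\Delta$.

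These two properties make the next iteration good, whatever is sampled, and (a) and (b) show that they persist. Thus all later iterations are good. Almost surely every state is updated infinitely often, so (a) gives $e_n\to0$.
\end{proof}

\section{The additive logarithm is necessary}\label{app:lower}
The lower bound is a coupon-collector calculation.

\begin{theorem}[Lower bound for DAVI]
Let $S,A\ge2$, $\gamma\in[0,1)$ and $\delta\in(0,\frac12]$, and sample uniformly, so that $\tilde q(s,a)=q\doteq m/(SA)$. There are an MDP and a policy $\pi_0$ with the following property for $v_0=0$ and every $\epsilon\in(0,\norm{e_0})$. If $\pi_n$ is $\epsilon$-optimal with probability at least $1-\delta$, then
\[
 n\ge\frac1{2q}\ln\frac S{2\delta}.
\]
\end{theorem}
\begin{proof}
Let every action leave the state unchanged. At each state, one action has reward $1$ and the others have reward $0$. Let $\pi_0$ choose actions of reward $0$. A state $s$ that has not been hit has $v_{\pi_n}(s)=0$, whereas $v^*(s)=\norm{e_0}>\epsilon$. So $\pi_n$ can be $\epsilon$-optimal only if the number $X$ of states missed by the first $n$ iterations is zero.

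Let $\mu\doteq\E X=S(1-q)^n$. No iteration hits two states, and $q\le\frac12$, so
\[
 \E X^2=\mu+S(S-1)(1-2q)^n\le\mu+\mu^2.
\]
By the Cauchy--Schwarz inequality, $\delta\ge\Prob(X>0)\ge\mu^2/\E X^2\ge\mu/(1+\mu)$. Hence $S(1-q)^n\le\delta/(1-\delta)\le2\delta$. The claim follows from $1-q\ge\exp(-2q)$, which holds for $0\le q\le\frac12$.
\end{proof}

\end{document}
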